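# Worst-case topological entropy of interconnected time-varying systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang and Liberzon bounded the topological entropy of an $n$-dimensional interconnected time-varying system by $n\max\{\alpha(\hat A),0\}$, where $\alpha(\hat A)$ is the spectral abscissa of a Metzler matrix that dominates the Jacobian blocks. We study how far this bound can be lowered within their class of systems. When the domination holds along trajectories starting from a convex set and $\hat A$ is irreducible, the largest possible entropy is exactly $\max\{(n-1)\alpha(\hat A),\sum_i n_i\hat a_{ii},0\}$, for all subsystem dimensions $n_i$ and all local norms. When the domination holds over the convex hulls of the reachable sets, we consider all-to-all networks of $n$ scalar subsystems with diagonal bounds $-1$ and coupling bounds $\gamma/n$. The known bound grows linearly in $n$ for every fixed $\gamma>1$. We show that the worst-case entropy is $O(\log n)$ for $\gamma<2$, $o(n)$ for $\gamma=2$, and of order $n$ for $\gamma>2$.

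## 1 Introduction

Topological entropy measures how fast the number of distinguishable trajectories grows with the time horizon [1, 2]. Its oldest upper estimate is the product of the state dimension and the largest expansion rate [3, 4]. For smooth time-invariant systems on compact sets, this product can be replaced by growth rates of volumes of intermediate dimension, so that contracting directions are not counted [5–7].

Entropy of time-varying systems was introduced in [8]. The product estimate extends to sequences of Lipschitz maps [9, Prop. 3], and finer estimates on compact invariant sets were obtained in [10]. The finer estimates rely on linearization. For a general time-varying system, however, the scale on which linearization is accurate may shrink with time.

For interconnected systems, one seeks estimates that use only subsystem data [11–13]. The work closest to ours is that of Yang and Liberzon [14]. They collect bounds on the Jacobian blocks in a Metzler matrix $\hat A$ and prove that the entropy is at most $n\max\{\alpha(\hat A),0\}$. The block bounds may hold either over the convex hulls of the reachable sets [14, Th. 2] or along trajectories from a convex set [14, Prop. 3]. All $n$ directions are charged the top rate, even if $\hat A$ has a single unstable eigenvalue. Linear examples suggest that most of this factor should be removable.

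This paper asks how much of the factor $n$ is necessary.

Section 2 fixes the setting. In Section 3, we show that for convex initial sets the factor $n$ can be replaced by $n-1$, unless the entropy equals the volume growth rate of the reachable set.

Section 4 contains the main result: under bounds along trajectories, no further improvement is possible for any irreducible $\hat A$. We construct systems that obtain entropy $(n-1)\alpha(\hat A)$ from one unstable eigenvalue. This gives an exact formula for the worst case, which also covers a class of cascades.

In Section 5, we turn to bounds over convex hulls. For all-to-all networks of scalar subsystems, entropy of order $n$ first becomes possible at twice the coupling strength that destabilizes $\hat A$ in the limit of large $n$.

Section 6 gives examples, Section 7 and the appendix give the proofs, and Section 8 concludes.

*Notations:* We write $a^+:=\max\{a,0\}$. The symbols $\alpha$, $\operatorname{tr}$, $\operatorname{co}$ and $\operatorname{vol}$ stand for spectral abscissa, trace, convex hull and Lebesgue measure. Matrix inequalities are entrywise, and $\mathbf 1$ is the matrix of ones. Distances, lengths and diameters refer to the $\infty$-norm unless stated otherwise. Logarithms are natural.

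## 2 Preliminaries

We work with systems
$$\dot x=f(t,x),\qquad x\in\mathbb R^n,\quad t\ge0, \tag{1}$$
under the assumptions of [14]. Thus $f$ is $C^1$ in $x$, both $f$ and its Jacobian $J_xf$ are piecewise continuous in $t$ (locally uniformly in $x$), and (1) is forward complete. Reachable sets need not be bounded, and $J_xf$ need not have a modulus of continuity that is uniform in time.

The state at time $t$ of the solution through $x$ at time $s$ is $\xi(t,s,x)$. Each map $\xi(t,s,\cdot)$ is $C^1$, injective and open. An *initial set* $K$ is a compact set with nonempty interior, and its *reachable sets* are $R_t:=\xi(t,0,K)$.

### 2.1 Entropy definition

Let $d_T(x,\bar x):=\max_{0\le t\le T}|\xi(t,0,x)-\xi(t,0,\bar x)|$. Let $S(T,\varepsilon)$ be the least number of open $d_T$-balls of radius $\varepsilon$, centered in $K$, that cover $K$. The entropy is
$$h(f,0,K):=\lim_{\varepsilon\searrow0}\limsup_{T\to\infty}\frac1T\log S(T,\varepsilon),$$
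and $h(f,t_1,K)$ is defined likewise for an initial time $t_1$. Entropy is monotone in the initial set, and a subset of $K$ with pairwise $d_T$-distances at least $2\varepsilon$ has at most $S(T,\varepsilon)$ points. By [14, Lemma 1],
$$h(f,0,K)=h(f,t_1,R_{t_1})\qquad\forall t_1\ge0. \tag{2}$$

### 2.2 Comparison matrices

Split the state into subsystem states $x_i\in\mathbb R^{n_i}$, $i=1,\dots,m$, and fix a local norm $|\cdot|_i$ for each. Let $\|\cdot\|_{ij}$ be the induced norms, and let $\mu_i(M):=\lim_{t\searrow0}(\|I+tM\|_{ii}-1)/t$ be the matrix measures. They satisfy $\alpha(M)\le\mu_i(M)\le\|M\|_{ii}$. For a block matrix $J$, define $[J]\in\mathbb R^{m\times m}$ by
$$[J]_{ii}:=\mu_i(J_{ii}),\qquad [J]_{ij}:=\|J_{ij}\|_{ij}\quad(i\ne j).$$

We use the following fact from [14, Lemma 8 and its proof]. If $\dot\eta=J(t)\eta$ with $J$ piecewise continuous and $[J(t)]\le B$, then $\Delta:=(|\eta_1|_1,\dots,|\eta_m|_m)$ satisfies
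$$\dot\Delta\le B\Delta\ \text{ a.e.},\qquad \Delta(t)\le e^{B(t-s)}\Delta(s)\quad(t\ge s). \tag{3}$$

Let $\hat A=[\hat a_{ij}]\in\mathbb R^{m\times m}$ be Metzler, that is, nonnegative off the diagonal. We consider two hypotheses.

**(T)** *Bounds along trajectories.* For each $\delta>0$ there is $t_1\ge0$ such that $[J_xf(t,\xi(t,t_1,v))]\le\hat A+\delta\mathbf 1$ for all $t\ge t_1$ and $v\in\operatorname{co}(R_{t_1})$.

**(C)** *Bounds over convex hulls.* For each $\delta>0$ there is $t_1\ge0$ such that $[J_xf(t,v)]\le\hat A+\delta\mathbf 1$ for all $t\ge t_1$ and $v\in\operatorname{co}(R_t)$.

These are the hypotheses of [14, Prop. 3] and [14, Th. 2], respectively. Let $H_{\rm T}(\hat A)$ and $H_{\rm C}(\hat A)$ be the suprema of $h(f,0,K)$ over all pairs $(f,K)$ that satisfy them, with the dimensions and local norms held fixed. The two results of [14] say that
$$H_{\rm T}(\hat A)\le n\,\alpha(\hat A)^+,\qquad H_{\rm C}(\hat A)\le n\,\alpha(\hat A)^+. \tag{4}$$

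## 3 Entropy of general time-varying systems

We begin with an upper bound that needs no interconnection structure. It is proved in Section 7.1.

**Theorem 1.** *Let $K$ be convex. Suppose that for some $C>0$ and $\lambda\ge0$,*
$$\|J_x\xi(t,s,x)\|\le Ce^{\lambda(t-s)}\qquad\forall t\ge s\ge0,\ x\in R_s. \tag{5}$$
*Then, with $\nu:=\limsup_{t\to\infty}t^{-1}\log\operatorname{vol}(R_t)$,*
$$\nu\le h(f,0,K)\le\max\{(n-1)\lambda,\ \nu\}. \tag{6}$$

In particular, entropy above $(n-1)\lambda$ must equal the volume growth rate.

**Corollary 1.** *Let $K$ be convex and let $\mu$ be any matrix measure. Put*
$$\hat\mu:=\limsup_{t\to\infty}\max_{v\in R_t}\mu(J_xf(t,v)),\qquad \hat\chi:=\limsup_{t\to\infty}\max_{v\in R_t}\operatorname{tr}J_xf(t,v).$$
*If $\hat\mu<\infty$, then $h(f,0,K)\le\max\{(n-1)\hat\mu^+,\hat\chi\}$.*

*Proof.* Along trajectories from $K$, the Jacobian is bounded on bounded time intervals. Hence (3) with $m=1$ gives (5) for every $\lambda>\hat\mu^+$. Liouville's formula gives $\nu\le\hat\chi$. ∎

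Since $\hat\chi\le n\hat\mu$, this is at least as tight as the upper bound in [14, Th. 1] for convex $K$.

## 4 Worst-case entropy under bounds along trajectories

The graph of $\hat A$ has an edge $j\to i$ whenever $i\neq j$ and $\hat a_{ij}>0$. We call $\hat A$ *rooted* if the graph has a strongly connected component $\mathcal I$ such that

1. $\mathcal I$ can be reached from every vertex, and
2. the set $\mathcal J$ of remaining vertices is empty or satisfies $\alpha(\hat A_{\mathcal{JJ}})<\alpha(\hat A_{\mathcal{II}})$.

Every irreducible matrix is rooted. So is the matrix of a cascade in which each stage feeds the next and the last diagonal entry is strictly the largest.

The next theorem is our main result. It is proved in Section 7.2.

**Theorem 2.** *Fix any subsystem dimensions and local norms. For every Metzler matrix $\hat A$,*
$$H_{\rm T}(\hat A)\le\max\Big\{(n-1)\,\alpha(\hat A)^+,\ \sum_{i=1}^m n_i\hat a_{ii}\Big\}. \tag{7}$$
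*If $\hat A$ is rooted, in particular if it is irreducible, then equality holds. The supremum is then attained by a pair $(f,K)$ in which $K$ is a cube, $f$ is $C^\infty$ in $x$, and, on $\{(t,x):t\ge0,\ x\in R_t\}$, the Jacobian is bounded and satisfies $[J_xf]\le\hat A$.*

**Remark 1.** A Metzler matrix satisfies $\hat a_{ii}\le\alpha(\hat A)$, strictly so if it is irreducible and $m\ge2$. For such an irreducible matrix with $\alpha(\hat A)>0$, the first bound in (4) is therefore never attained. Yet it exceeds the optimal bound by a factor of at most $n/(n-1)$, whatever the other eigenvalues are and however sparse the graph is.

**Remark 2.** The proof of (7) also applies to pairs that satisfy (C) with $K$ convex. The construction that attains $(n-1)\alpha(\hat A)$ is specific to (T). During a sparse sequence of unit time intervals, its Jacobian is uncontrolled at points outside the reachable set.

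## 5 Worst-case entropy under bounds over convex hulls

In view of Remark 2, one may ask whether a factor of order $n$ is still needed when the bounds hold everywhere. We answer this for all-to-all networks of scalar subsystems. For $\gamma>0$, let $\hat A_n(\gamma)\in\mathbb R^{n\times n}$ have diagonal entries $-1$ and off-diagonal entries $\gamma/n$, and let each local norm be the absolute value. Then $\alpha(\hat A_n(\gamma))=\gamma-1-\gamma/n$. The following theorem is proved in Section 7.3.

**Theorem 3.**

*(a) If $\lambda\ge0$ and $0<\gamma<2(1+\lambda)$, there is $C=C(\gamma,\lambda)$ such that*
$$H_{\rm C}(\hat A_n(\gamma))\le n\lambda+C\log n\qquad\forall n\ge2.$$

*(b) If $\gamma>2$, there is $c=c(\gamma)>0$ such that $H_{\rm C}(\hat A_n(\gamma))\ge cn$ for all sufficiently large $n$. This lower bound is achieved with $K=[-1,1]^n$ by a system that is $C^\infty$ in $x$ and satisfies*
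$$\partial_{x_i}f_i=-1,\qquad|\partial_{x_j}f_i|\le\gamma/n\quad(j\ne i)$$
*at all times and on all of $\mathbb R^n$.*

Part (a) gives $O(\log n)$ for $\gamma<2$. For every $\gamma$, it gives
$$\limsup_{n\to\infty}\frac1nH_{\rm C}(\hat A_n(\gamma))\le(\gamma/2-1)^+.$$
So for these networks the off-diagonal entries in the second bound of (4) may be halved, at the price of an $o(n)$ term. By part (b), the factor $1/2$ cannot be replaced by a smaller one.

**Remark 3.** In part (b), the symmetric part of the Jacobian is $-I+W$, where $W$ has Frobenius norm at most $\gamma$. Since $(s-1)^+\le s^2/4$, its positive eigenvalues sum to at most $\gamma^2/4$ at every point. The supremum of this sum bounds the entropy of a time-invariant system on a compact invariant set [5, 7]. Under the assumptions of Section 2, the entropy can exceed it by a factor of order $n$.

## 6 Numerical illustration

**Example 1.** Consider $n\ge2$ scalar subsystems. Let $\hat A$ be lower bidiagonal, with diagonal $(-1,\dots,-1,1)$ and arbitrarily small positive subdiagonal entries. A linear time-invariant system obeying these bounds has entropy at most $1$. The bound (4) is $n$, and Theorem 2 gives $H_{\rm T}(\hat A)=n-1$.

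**Example 2.** Three comparison matrices for a forced Lorenz system are computed in [14, Sec. 6]. They yield the bounds $154.7$, $160.9$ and $55.2$. All three are irreducible and satisfy (T), and Theorem 2 lowers the bounds to $103.1$, $107.3$ and $36.8$. Any further reduction requires information beyond (T).

**Example 3.** For $\hat A_n(\gamma)$ with $\gamma$ fixed and $n\to\infty$, the results compare as follows.

| | $1<\gamma<2$ | $\gamma=2$ | $\gamma>2$ |
|---|---|---|---|
| Bound (4) | $\sim(\gamma-1)n$ | $\sim n$ | $\sim(\gamma-1)n$ |
| $H_{\rm T}$ | $\sim(\gamma-1)n$ | $\sim n$ | $\sim(\gamma-1)n$ |
| $H_{\rm C}$ | $O(\log n)$ | $o(n)$ | $\Theta(n)$ |

Thus the two hypotheses, which lead to the same bound in [14], can have worst cases of different orders.

## 7 Proofs of main results

Each proof uses one technical lemma, which is proved in the appendix.

### 7.1 Proof of Theorem 1

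We repeatedly cut images of cubes into smaller cubes. Large cubes are counted by volume, and small cubes lie near the image of an $(n-1)$-dimensional boundary. The cutting is a truncated Whitney decomposition [15], and the bookkeeping resembles the growth lemmas for billiards [16].

**Lemma 1.** *For $p>n-1$ there is $c=c(n,p)\ge1$ with the following property. Let $Q\subset\mathbb R^n$ be compact and convex, with diameter at most $r$. Let $F:\mathbb R^n\to\mathbb R^n$ be an open $C^1$ map that is $L$-Lipschitz on $Q$, and let $\delta\le\min\{1,Lr\}$ be an integer power of $2$. Then $U:=F(Q)$ is the union of*

1. *closed cubes $W$ with disjoint interiors and sides $s_W\in[\delta,1]$, where $\sum_Ws_W^p\le c(Lr)^p+\operatorname{vol}(U)$, and*
2. *at most $c(Lr/\delta)^p$ sets, in each of which any two points are joined by a path in $U$ of length at most $3\delta$.*

*Proof of Theorem 1.* The lower bound holds because $R_T$ is covered by $S(T,\varepsilon)$ balls of radius $\varepsilon$, as in [14, Sec. 7.4].

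For the upper bound, we may assume $C\ge3$. Fix $p>n-1$, $\tau>0$ and an integer $N\ge1$. Let $L$ be the least power of $2$ with $L\ge Ce^{\lambda\tau}$, and put $\delta_k:=L^{k-N}$. By (5), for every integer $j\ge1$, the length of a path in $R_{k\tau}$ grows by a factor of at most $L^j$ during $[k\tau,(k+j)\tau]$.

For $E\subset R_{k\tau}$, let $\mathcal N_k(E)$ be the least number of subsets covering $E$ whose images under the flow have diameter at most $L$ at all times in $[k\tau,N\tau]$. We claim that if $Q\subset R_{k\tau}$ is compact and convex with diameter at most $r\in[\delta_k,1]$, then
$$\mathcal N_k(Q)\le(2c)^{N-k}\Big[(r/\delta_k)^p+\sum_{j=k+1}^N\delta_j^{-p}\operatorname{vol}\xi(j\tau,k\tau,Q)\Big]. \tag{8}$$

We use backward induction on $k$. For $k=N$, we have $r=1$ and one set suffices. For $k<N$, apply Lemma 1 with $F=\xi((k+1)\tau,k\tau,\cdot)$ and $\delta=\delta_{k+1}$, noting that $Lr/\delta_{k+1}=r/\delta_k$. During $[k\tau,(k+1)\tau]$, the image of all of $Q$ has diameter at most $L$. From then until $N\tau$, each set in part 2 of the lemma keeps diameter at most $3\le L$. Therefore
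$$\mathcal N_k(Q)\le c(r/\delta_k)^p+\sum_W\mathcal N_{k+1}(W).$$
The images of distinct cubes $W$ overlap only in null sets. The induction hypothesis and part 1 of the lemma thus give
$$\sum_W\mathcal N_{k+1}(W)\le(2c)^{N-k-1}\Big[c(r/\delta_k)^p+\sum_{j=k+1}^N\delta_j^{-p}\operatorname{vol}\xi(j\tau,k\tau,Q)\Big].$$
The last two inequalities prove (8).

Cut $K$ into finitely many compact convex sets of diameter at most $1$, and apply (8) with $k=0$ and $r=1$. For each $\nu'>\nu$, we obtain
$$S(N\tau,2L)\le C'(N+1)(2c)^N\max\{L^p,e^{\nu'\tau}\}^N,$$
with $C'$ independent of $N$. Since $S$ is monotone in $T$ and $L\le2Ce^{\lambda\tau}$, it follows that
$$\limsup_{T\to\infty}\frac1T\log S(T,\varepsilon)\le\frac{\log(2c)}\tau+\max\Big\{p\lambda+\frac{p\log(2C)}\tau,\ \nu\Big\} \tag{9}$$
for $\varepsilon=2L$. Multiplying the state by a positive constant changes none of $C$, $\lambda$, $\nu$, so (9) holds for every $\varepsilon>0$. Let $\tau\to\infty$ and then $p\searrow n-1$. ∎

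### 7.2 Proof of Theorem 2

Write $\alpha:=\alpha(\hat A)$ and $\chi:=\sum_in_i\hat a_{ii}$.

**Upper bound.** Given $\delta>0$, take $t_1$ from (T). By (2) and monotonicity, it suffices to bound the entropy from the convex set $\operatorname{co}(R_{t_1})$ at time $t_1$. Applying (3) to the variational equation gives (5) for every $\lambda>\alpha(\hat A+\delta\mathbf 1)^+$. Since $\operatorname{tr}J_{ii}\le n_i\mu_i(J_{ii})$, Liouville's formula gives $\nu\le\chi+n\delta$. Theorem 1 and $\delta\searrow0$ yield (7).

**A linear realization.** Choose unit vectors $b_i\in\mathbb R^{n_i}$ and linear functionals $\ell_i$ of norm one with $\ell_i(b_i)=1$, both with respect to the local norms. Define
$$A_{ii}:=\hat a_{ii}I,\qquad A_{ij}:=\hat a_{ij}\,b_i\ell_j\quad(i\ne j).$$
Then $[A]=\hat A$ and $\operatorname{tr}A=\chi$. By (6), the system $\dot x=Ax$ has entropy at least $\chi^+$. It remains to attain $(n-1)\alpha$ when $\hat A$ is rooted, $\alpha>0$ and $n\ge2$.

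We will raise about $e^{(n-1)\alpha T}$ small peaks on one face of a cube and stretch them all along one eigenvector of $A$ for time $T$. Amplifying small oscillations by a long linear motion is a device known from examples of finite smoothness, such as those in [17]. Here the stretched peaks are separated by gaps in the reachable set, which allows them to be moved independently.

**Shears.** Call a matrix $J$ *mild* if $\|J_{ii}\|_{ii}\le1$ and $\|J_{ij}\|_{ij}\le\hat a_{ij}$ for $i\ne j$. With $\kappa:=1+\max_i|\hat a_{ii}|$,
$$J\text{ mild}\implies[J-\kappa I]\le\hat A. \tag{10}$$
The matrix $-A/\kappa$ is mild.

Denote the scalar coordinates by $x^1,\dots,x^n$. For distinct coordinates $p$ in block $j$ and $q$ in block $i$, draw an edge $p\to q$ if $i=j$ or $\hat a_{ij}>0$.

**Lemma 2.** *Suppose there is a path from $p$ to $q\ne p$, and let $\Lambda>0$. Then there is $\tau>0$ such that, for every smooth $\varphi$ with $|\varphi'|\le\Lambda$, the shear $x\mapsto x+\varphi(x^p)e_q$ is the time-$\tau$ map of a complete vector field that is piecewise constant in $t$, smooth in $x$, and has a mild Jacobian everywhere.*

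The time $\tau$ does not depend on the higher derivatives of $\varphi$.

**Isolating the dominant eigenvalue.** No edge leaves $\mathcal I$, so $\hat A$ is block triangular and $\alpha=\alpha(\hat A_{\mathcal{II}})$. Take positive left and right Perron vectors of $\hat A_{\mathcal{II}}$. Extended by zero, the right vector is an eigenvector $w$ of $\hat A$ for $\alpha$. The left vector extends to a left eigenvector $u$ because $\alpha I-\hat A_{\mathcal{JJ}}$ is invertible. Then
$$\bar w:=(w_1b_1,\dots,w_mb_m),\qquad\omega(x):=\sum_iu_i\ell_i(x_i)$$
satisfy $A\bar w=\alpha\bar w$, $\omega\circ A=\alpha\omega$ and $\omega(\bar w)>0$.

Choose a scalar coordinate $z$, in a block of $\mathcal I$, on which $\omega$ has a nonzero coefficient. Collect the other coordinates in $y\in\mathbb R^{n-1}$. After rescaling $\omega$ and $\bar w$, there are $a,d\in\mathbb R^{n-1}$ with
$$\omega(y,z)=z+a^\top y,\qquad\bar w=(d,\,1-a^\top d).$$
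Let $P$ be the map $(y,z)\mapsto(y+zd,z)$ followed by the map $(y,z)\mapsto(y,z-a^\top y)$. Then $P(0,1)=\bar w$ and $\omega(P(y,z))=z$. Hence, for some matrix $B$,
$$P^{-1}AP=\operatorname{diag}(B,\alpha). \tag{11}$$
Every coordinate of $y$ has a path to $z$. Also, $z$ has a path to every coordinate on which $d$ is nonzero, since these lie in blocks of $\mathcal I$. Thus $P$ and $P^{-1}$ are compositions of shears covered by Lemma 2.

**The construction.** Let $K:=[0,1]^{n-1}\times[-1,0]$ in the coordinates $(y,z)$. We build an auxiliary field $g$ on consecutive epochs, each with five stages. Let $\rho(0)=1$, with $\dot\rho=0$ during Stage 2 of each epoch and $\dot\rho=-\kappa\rho$ at all other times. The required system is
$$f(t,x):=\frac{\dot\rho(t)}{\rho(t)}\,x+\rho(t)\,g\big(t,x/\rho(t)\big). \tag{12}$$
Its solutions are $\rho(t)$ times those of $g$. In Stage 2, we will have $J_xg=A$. By (10), the Jacobian conditions of the theorem hold provided that, in the other stages, $J_xg$ is mild along the $g$-trajectories from $K$.

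The flow of $g$ over each full epoch will be the identity, so every epoch starts from $K$. An epoch has a large parameter $T$, to be chosen below. Put
$$M:=\lfloor e^{\alpha T}/T^2\rfloor,\qquad\psi(y,z):=z+\frac1M\Big(1-2\sum_{p=1}^{n-1}\sin^2(\pi My_p)\Big).$$
The map $\Sigma(y,z):=(y,\psi(y,z))$ is a composition of $n-1$ shears into $z$, each with $|\varphi'|\le2\pi$.

*Stage 1.* Realize $\Sigma$ and then $P$ by Lemma 2.

*Stage 2.* Use $g(t,x)=Ax$ for time $T$.

*Stage 3.* Realize $P^{-1}$ by Lemma 2.

Stages 1 and 3 have a total duration $\tau_0$ that is independent of $T$ and of the epoch. By (11), the first three stages together give the map
$$(y,z)\mapsto\big(e^{BT}y,\ e^{\alpha T}\psi(y,z)\big).$$

For $k\in\{0,\dots,M\}^{n-1}$, let
$$Y_k:=e^{BT}\{y:|My-k|_\infty\le1/4\}.$$
These compact sets are pairwise disjoint. If $(y,z)\in K$ and $\psi(y,z)>0$, then $\sin^2(\pi My_p)<1/2$ for every $p$. Hence, after Stage 3,
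$$\text{every reachable point with }z>0\text{ has }y\in\textstyle\bigcup_kY_k. \tag{13}$$
The point $v_k:=(k/M,0)\in K$ has moved to a point with $y\in Y_k$ and $z=e^{\alpha T}/M\ge T^2$.

*Stage 4.* This stage lasts one time unit, which we parametrize by $t\in[0,1]$. Let $t_*$ be the starting time of the epoch, and put $D:=e^{\kappa(\tau_0+1)}/\rho(t_*)$. Then $D$ does not depend on $T$, and $\rho D\ge1$ throughout the stage.

Give the indices $k$ distinct binary labels of a common length $l=O(T)$, and divide $[0,1]$ into $l$ equal slots. On the $i$-th slot, let $s_k(t)$ be the symmetric tent of height $D$ if the $i$-th bit of the label of $k$ is one, and zero otherwise. Thus $s_k\ge0$, $s_k(0)=s_k(1)=0$ and $|\dot s_k|\le2lD$.

Choose smooth functions $\zeta_k(y)$ with disjoint compact supports and with $\zeta_k=1$ near $Y_k$. Let $\sigma$ be a fixed smooth function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define $g$ by
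$$\dot y=0,\qquad\dot z=\sigma(z/T^2)\sum_k\dot s_k(t)\,\zeta_k(y). \tag{14}$$

This flow preserves $y$ and the sign of $z$, so (13) persists. At a reachable point with $z\le0$, the Jacobian vanishes. At a reachable point with $z>0$, all the $\zeta_k$ are locally constant by (13). The only Jacobian entry that can be nonzero there is $\partial\dot z/\partial z$, and its size is $O(lD/T^2)=O(D/T)$. So the Jacobian is mild at all reachable points once $T$ is large enough.

The trajectory of $v_k$ stays where $\sigma=1$, and satisfies $z(t)=e^{\alpha T}/M+s_k(t)$. Any two of these trajectories therefore differ by $D$ in $z$ at some time. The corresponding trajectories of (12) differ by at least $1$.

For fixed $y$, equation (14) runs the flow of $\dot z=\sigma(z/T^2)$ for a total signed time of zero. Hence the net map of Stage 4 is the identity.

*Stage 5.* Realize $P$, use the field $-Ax/\kappa$ for time $\kappa T$, and then realize $P^{-1}$ and $\Sigma^{-1}$. All Jacobians are mild, and the net map of the epoch is the identity.

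Each epoch consists of finitely many complete smooth fields, so (12) satisfies the assumptions of Section 2.

**Counting trajectories.** In the $j$-th epoch, choose $T\ge j(t_*+1)$ large enough for Stage 4. The points $v_k$ show that
$$S\big(t_*+\tau_0+T+1,\ \tfrac12\big)\ge(M+1)^{n-1}\ge\big(e^{\alpha T}/T^2\big)^{n-1}.$$
As $j\to\infty$, we have $T\to\infty$ and $t_*/T\to0$. Therefore $h(f,0,K)\ge(n-1)\alpha$. Either this system or the linear realization attains the right-hand side of (7). ∎

### 7.3 Proof of Theorem 3

Part (a) combines Plotkin's averaging argument [18] with Ramsey's theorem, a pairing also used for zero-rate codes [19]. We need two facts.

- If $k$ real numbers lie in an interval of length $\ell$, their mean distance over the $\binom k2$ pairs is at most $\frac{k}{2(k-1)}\ell$. Indeed, a point of the interval separates at most $k^2/4$ pairs.
- For $n,k\ge2$, every $n$-coloring of the edges of the complete graph on $n^{nk}$ vertices has a monochromatic $k$-clique [20].

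*Proof of (a).* Choose $a\in(\gamma/2,1+\lambda)$ and $b\in(\max\{a,\gamma\},2a)$. Then choose $\eta>0$ and an integer $k\ge2$ such that
$$\theta:=\frac ba\,e^{b\eta}<\frac{2(k-1)}k. \tag{15}$$
These constants depend only on $\gamma$ and $\lambda$, and $1<\theta<2$. Let $(f,K)$ satisfy (C). Take $\delta>0$ with $1+\lambda-\delta\ge a$ and $\gamma+n\delta\le b$, and let $t_1$ be the corresponding time.

Put $\tau:=n\eta$ and fix $\varepsilon>0$. Call a set *fine* if its diameter is at most $\varepsilon e^{-\lambda\tau}$. Let $s\ge t_1$ and let $E\subset R_s$ be fine. For two trajectories $x,\bar x$ starting in $E$ at time $s$, define on $[s,s+\tau]$
$$d_i(t):=e^{\lambda(s+\tau-t)}|x_i(t)-\bar x_i(t)|,\qquad\bar d:=\frac1n\sum_id_i.$$
The difference $x-\bar x$ solves a linear equation whose matrix is the average of $J_xf$ over a segment in $\operatorname{co}(R_t)$. By (3),
$$\dot d_i\le-a\,d_i+b\,\bar d,\qquad\dot{\bar d}\le b\,\bar d\quad\text{a.e.},\qquad d_i(s)\le\varepsilon. \tag{16}$$

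Give the pair the color $j\in\{1,\dots,n\}$ if $j$ is the first index with $\bar d(s+j\eta)>\varepsilon$. Leave the pair uncolored if there is no such index. For a pair of color $j$, (16) gives $\bar d\le\varepsilon e^{b\eta}$ on $[s,s+j\eta]$. It then gives $d_i\le\theta\varepsilon$ on that interval for all $i$. For an uncolored pair, the same bounds hold on all of $[s,s+\tau]$.

Suppose that all pairs among $k$ trajectories have color $j$. At time $s+j\eta$, every pair has $\bar d>\varepsilon$ and $\max_id_i\le\theta\varepsilon$. Applying the first fact in each coordinate bounds the mean of $\bar d$ over the pairs by $\frac k{2(k-1)}\theta\varepsilon$. By (15), this is less than $\varepsilon$, a contradiction.

By the second fact, a subset of $E$ in which all pairs are colored has fewer than $n^{nk}$ points. Take a maximal such subset. Every other point of $E$ forms an uncolored pair with one of its members, and so stays within $2\varepsilon$ of that member during $[s,s+\tau]$. This splits $E$ into fewer than $n^{nk}$ parts whose images have diameter at most $4\varepsilon$ throughout the interval. Each part splits further into at most $(5e^{\lambda\tau})^n$ sets whose images at time $s+\tau$ are fine.

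Start from a finite cover of $R_{t_1}$ by fine sets and iterate. Using (2), we obtain
$$h(f,0,K)\le\frac{nk\log n+n\log5+n\lambda\tau}{\tau}=n\lambda+\frac{k\log n+\log5}\eta.\qquad∎$$

For part (b), we use an error-correcting code to build a large set that the network can dilate uniformly.

**Lemma 3.** *For $\gamma>2$ there are $\lambda,\beta>0$ and $r\in(0,1/2)$ such that the following holds for all sufficiently large $n$ and all $N\ge1$. There are a finite set $E\subset[0,2]^n$ containing $0$ and a smooth map $G:\mathbb R^n\to\mathbb R^n$ such that*

1. *$E$ has at least $e^{\beta nN}$ points, at pairwise distances at least $(1-2r)r^N$;*
2. *$G(y)=(1+\lambda)y$ for all $y\in E$;*
3. *$\partial_{x_i}G_i=0$ and $|\partial_{x_j}G_i|\le\gamma/n$ everywhere.*

*Proof of (b).* We again define $f$ on consecutive epochs, keeping the origin an equilibrium. At the starting time $s$ of an epoch, $R_s$ is then a neighborhood of $0$. Choose $\rho_0\in(0,1]$ with $[0,2\rho_0]^n\subset R_s$. For a large $N$, take $E$ and $G$ from Lemma 3, and set
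$$\rho(t):=\rho_0e^{\lambda(t-s)},\qquad f(t,x):=-x+\rho(t)\,G\big(x/\rho(t)\big)$$
for a time $T:=\lambda^{-1}\big(N\log(1/r)+\log(1/\rho_0)\big)$.

This field vanishes at $0$, is globally Lipschitz, and has the required Jacobian bounds. For each $y\in E$, the curve $\rho(t)y$ is a solution starting in $R_s$. At time $s+T$ we have $\rho=r^{-N}$, so these solutions are at pairwise distances at least $1-2r$. Choose $N$ so large that $T\ge1$ and $s+T\le2\lambda^{-1}N\log(1/r)$. Then
$$\frac1{s+T}\log S\big(s+T,\ \tfrac12-r\big)\ge\frac{\beta\lambda}{2\log(1/r)}\,n.$$
This holds at the end of every epoch, which proves (b). ∎

## 8 Conclusion

For Jacobian bounds along trajectories, we found the optimal entropy bound for every irreducible or, more generally, rooted comparison matrix. It improves the factor $n$ of [14] by at most one. For bounds over convex hulls, we located the coupling strength at which the worst-case entropy of an all-to-all scalar network becomes linear in $n$.

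We have not determined $H_{\rm T}$ for all reducible matrices, or $H_{\rm C}$ for general ones. It also remains open whether the logarithm in Theorem 3(a) is needed.

## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 1

The set $Q$ lies in a cube of side $r$. The Euclidean nearest-point projection onto $Q$ is nonexpansive in the Euclidean norm. The image of the boundary of the cube contains $\partial Q$, as one sees by following outward normals. Hence there is $c_1=c_1(n)$ such that, for $0<s\le r$,
$$\partial Q\text{ is a union of at most }c_1(r/s)^{n-1}\text{ sets of diameter at most }s. \tag{17}$$
Since $F$ is open, $\partial U\subset F(\partial Q)$.

Among the closed dyadic cubes contained in $U$ with sides in $[\delta,1]$, take the maximal ones. Their interiors are disjoint, and at most $\operatorname{vol}(U)$ of them have side $1$.

Consider a maximal cube of side $s<1$. We have $s\le Lr$. Its dyadic parent is not contained in $U$, so the parent meets $\partial U$. By (17), $\partial U$ is covered by at most $c_1(Lr/s)^{n-1}$ sets of diameter at most $s$. Each of these meets at most $2^n$ dyadic cubes of side $2s$, and each such cube has $2^n$ children. So there are at most $4^nc_1(Lr/s)^{n-1}$ maximal cubes of side $s$. Summing over dyadic $s\le Lr$ gives
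$$\sum_{s_W<1}s_W^p\le\frac{4^nc_1}{1-2^{-(p-n+1)}}\,(Lr)^p,$$
which proves part 1.

If $x\in U$ lies in none of these cubes, then a dyadic cube of side $\delta$ containing $x$ is not contained in $U$. Hence a segment in $U$ of length at most $\delta$ joins $x$ to a point $F(q_x)$ with $q_x\in\partial Q$. Apply (17) with $s=\delta/L$, and group the points $x$ by the set that contains $q_x$. There are at most $c_1(Lr/\delta)^{n-1}\le c_1(Lr/\delta)^p$ groups. Two points $x,x'$ of one group are joined by their two segments and the image of $[q_x,q_{x'}]\subset Q$. This path lies in $U$ and has length at most $3\delta$. ∎

### A.2 Proof of Lemma 2

If $p\to q$ is an edge, use the field $\tau^{-1}\varphi(x^p)e_q$ for time $\tau$. Its Jacobian has at most one nonzero entry, of size at most $\Lambda/\tau$. This entry lies in a diagonal block or in a block with $\hat a_{ij}>0$, so the Jacobian is mild for large $\tau$.

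Otherwise, let $p\to r\to\cdots\to q$ be a shortest path, and use induction on its length. Perform four shears in order:

1. Add $\varphi(x^p)$ to $x^r$.
2. Add $x^r$ to $x^q$.
3. Subtract $\varphi(x^p)$ from $x^r$.
4. Subtract $x^r$ from $x^q$.

Each uses a shorter path and a function with derivative bounded by $\max\{\Lambda,1\}$. Their composition adds $\varphi(x^p)$ to $x^q$ and changes nothing else. ∎

### A.3 Proof of Lemma 3

Since $\gamma>2$, we can choose $d,r\in(0,1/2)$ and $\lambda>0$ with $1+\lambda<\gamma d(1-2r)$. By the Gilbert bound [21], there is $\beta=\beta(d)>0$ such that, for all large $n$, some code $\mathcal C\subset\{0,1\}^n$ containing $0$ has at least $e^{\beta n}$ words and minimum Hamming distance at least $dn+1$. Define
$$E:=\Big\{\sum_{k=0}^{N-1}r^kc_k:\ c_k\in\mathcal C\Big\},\qquad p_i(x):=\frac\gamma n\sum_{j\ne i}|x_j|.$$

Let $y,y'$ come from sequences of codewords that first differ at index $k$. Every coordinate of $y-y'$ has size at most $r^k/(1-r)$. At least $dn+1$ coordinates have size at least $r^k(1-2r)/(1-r)$. This proves part 1. It also shows that
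$$(1+\lambda)|y_i-y_i'|<p_i(y-y')\qquad\text{for all }i\text{ and all distinct }y,y'\in E. \tag{18}$$

Choose $\epsilon>0$ so that $2\epsilon$ is smaller than every gap in (18). Following McShane's extension formula [22], put
$$G_i^0(x):=\min_{y\in E}\big\{(1+\lambda)y_i+(p_i(x-y)-\epsilon)^+\big\}.$$
This function does not depend on $x_i$, and it is $(\gamma/n)$-Lipschitz in each other coordinate. If $y\in E$ and $p_i(x-y)<\epsilon$, then the term for $y$ equals $(1+\lambda)y_i$, and all other terms are larger by (18). So $G_i^0$ equals the constant $(1+\lambda)y_i$ near each $y\in E$. Convolving with a smooth probability density supported sufficiently close to $0$ gives a map $G$ that satisfies parts 2 and 3. ∎
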